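# Decentralized Cooperative Stochastic Bandits with Optimal Additive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents on a connected graph who face the same stochastic bandit with $K$ arms for $T$ rounds and talk only to their neighbors. The best known bounds on an agent's regret consist of a $1/N$ share of the centralized regret plus an additive term. For rewards in $[0,1]$, the best graph-independent additive terms were $O(K^2+K\sqrt{\ln T})$ and $O(K\ln T)$, against a lower bound of $\Omega(\sqrt K)$. We close this gap by achieving $O(\sqrt K)$ for every agent on every connected graph. Our algorithm sends $O(K)$ values per round, handles arbitrary subgaussian rewards, and needs neither the horizon nor the spectral gap. We also show that the minimax regret per agent on the worst graph is $\Theta(\sqrt{KT/N}+\sqrt K)$ for $T\ge\max\{\sqrt K,K/N\}$.

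## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly picks one of $K$ arms and sees a random reward from that arm alone. Her regret is the expected reward she loses by not knowing the best arm in advance. If arm $k$ falls short of the best by $\Delta_k$ and the noise has variance proxy $\sigma^2$, the optimal regret grows like $\sum_k\sigma^2\ln T/\Delta_k$.

A network of $N$ learners can hope to pay this cost once and split it evenly. Information crosses only one edge per round, however, so each agent pays something on top of her share. This additive term is the price of decentralization, and it dominates when the network is large. For the algorithm DDUCB of Martínez-Rubio, Kanade and Rebeschini [1], it is of order $\frac{\ln N}{\sqrt{\ln(1/|\lambda_2|)}}\sum_k\Delta_k$ per agent, where $\lambda_2$ is the second eigenvalue of a gossip matrix. Barnea, Lancewicki and Mansour [2] removed the dependence on the graph. For bounded rewards they obtained $O(K^2+K\sqrt{\ln T})$ and showed that $\Omega(\sqrt K)$ is necessary.

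**Problem Formulation.** The agents act in synchronous rounds. In each round every agent pulls an arm, receives an independent reward, and sends a short message to her neighbors. We bound the regret of each agent, and hence also that of the network.

**Main Contributions.** We give an algorithm whose additive term has the optimal order in the worst case over graphs (Theorem 3.3). Let $\bar\Delta$ be the average gap. We obtain:

- An additive term $\min\{\sqrt K(\sigma+\bar\Delta),\,D\bar\Delta\ln K\}$, where $D$ is a bound on the diameter. For rewards in $[0,1]$ this is $O(\sqrt K)$, which matches the lower bound of [2].
- A network regret bound that is, up to a constant, at most that of DDUCB on every graph and every instance. On a cycle, the additive term drops from $N^2K\bar\Delta\ln N$ to $N\sqrt K(\sigma+\bar\Delta)$.
- The optimal asymptotic coefficient of $\ln T$, shared equally among the agents.
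- For a variant of the algorithm, the minimax rate $\sqrt{KT/N}+\sqrt K$, with no logarithmic factor.

**Future work.** It remains open to find the optimal additive term for each individual graph, and to treat graphs that change over time. Our finite-time constants are large, and we have not optimized them or run experiments.

### 1.1 Related Work

**Distributed Algorithms.** We group agents by merging fragments in doubling steps, as in [9, 10], and break symmetry with the standard random-mate coin flip. That linear iterations can compute exact sums in finite time is known from [11]. Appendix B draws on polynomial gossip without a spectral gap [12], on linear-time consensus [13], and on path arguments for spectral measures [14].

**Decentralized Bandits.** Consensus algorithms for this problem were introduced in [3] and improved in [1]. Wang et al. [4] attain asymptotically optimal network regret by leaving exploration to a leader. Bayesian algorithms appear in [5], and algorithms that use no global information in [6]. The closest work is [2], which we discuss in Remark 3.5. For adversarial rewards, Bar-On and Mansour [7] partition the network around centers; see [8] for a recent result in a related adversarial model.

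We also use ideas from single-agent bandits. Our tournament builds on median elimination [15] and sequential halving [16]. Its analysis compares arms with the lowest value taken by the index of a good arm, as is done for MOSS [17]. The index of our second phase and its deviation bounds follow [18, Chapter 8].

## 2 Model and Problem Formulation

There are $N\ge2$ agents at the nodes of a connected undirected graph $G$, and $K\ge2$ arms. Rewards of arm $k$ have mean $\mu_k$, are subgaussian with variance proxy $\sigma^2>0$, and are independent across agents and rounds. For the analysis, order the arms so that $\mu_1\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and $\bar\Delta=\frac1K\sum_k\Delta_k$. If agent $i$ pulls $I_{t,i}$ in round $t$, her regret and that of the network are
$$R_i(T)=\mathbb E\sum_{t=1}^T\Delta_{I_{t,i}},\qquad R(T)=\sum_{i=1}^NR_i(T).$$
We write $\lesssim$ for inequality up to an absolute constant.

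After each pull, an agent sends $O(K)$ real values to her neighbors. Agents have private randomness and no identifiers. They know $\sigma$, $N$, and an integer $D$ with $\operatorname{diam}(G)\le D\le N$. The choice $D=N$ is always valid.

The model of [1] rules out global structures such as spanning trees. Our algorithms build no tree. They communicate by *flooding*, in which agents repeat what they have heard, and by *gossip*, in which they take weighted averages with their neighbors. The main algorithm does use random tags to choose temporary centers with teams around them, and eventually a team is the whole network. A smallest random tag is used similarly in [1] to estimate $N$. Since one might count centers as a global structure, Appendix B gives an algorithm without them, with a slightly weaker guarantee.

## 3 Algorithm

We call our algorithm Decentralized Halving UCB (DHUCB). The following heuristic explains the target $\sqrt K$. A ball of radius $L\le N$ contains at least $L$ agents, so in $O(L)$ rounds an agent can learn about $L^2$ pulls. Suppose the $k$-th best arm gets a $1/k$ fraction of them, and is dropped once $L^2/k\approx\sigma^2/\Delta_k^2$. It then costs each agent $L\Delta_k/k\approx\sigma/\sqrt k$, and these costs sum to about $\sigma\sqrt K$.

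This calculation leaves no room for a union bound over arms, agents or rounds. Early decisions must therefore be allowed to fail with constant probability, and must be reversible. In a first phase, teams of growing size run short tournaments among the arms. Once information has had time to cross the network, a second phase runs a common UCB policy initialized from the last tournament.

A *team* is a connected set of agents with a distinguished member, its *center*. Distances within a team are taken in the induced subgraph, and its *radius* is the largest distance from the center. We need two communication lemmas, both proved in Appendix A.2.

**Lemma 3.1.** *Let $\rho\ge1$ be an integer. After $\rho$ rounds of gossip in a team, each member knows whether she is within distance $\rho$ of the center. If those members then hold numbers $z_v$, another $\rho$ rounds of gossip give the center the exact sum $\sum_v z_v$.*

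**Lemma 3.2.** *Let $L$ be a power of two. In $O(L)$ rounds, using fresh randomness and $O(1)$ values per message, the agents can form disjoint teams of size at least $\min\{L,N\}$ and radius at most $12L$. Each agent belongs to a team with probability at least $3/4$. If $4L\ge D$, the whole network is one team.*

**First phase.** Let $L_0$ be the least power of two with $L_0\min\{L_0,N\}\ge4K$, so that $L_0\lesssim\sqrt K+K/N$. Stage $m$ has scale $L_m=2^mL_0$. For a stage of scale $L$ and real $x>0$, define
$$V=L\min\{L,N\},\qquad \alpha=\max\{1,L/N\}^{1/6},\qquad g(x)=\max\{x/K,K/x\}^{1/16},$$
$$s(x)=\frac{V}{x\,g(x)^2},\qquad \epsilon(x)=4\alpha\sigma g(x)^2\sqrt{\frac xV}.$$
The function $s$ is decreasing. Let $X$ be the largest power of two with $s(X)\ge1$. Since $s(2K)\ge1$, we have $K<X\le L^2$. The *widths* are $1,2,4,\dots,X$.

Each agent holds an *incumbent* arm, which she pulls unless she is asked to explore. A center *surveys* a set $S$ of at most $x$ arms at width $x$ in three steps, each lasting $\rho=\lceil L/g(x)\rceil$ rounds.

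1. She floods $S$ in her team, which also runs the first gossip of Lemma 3.1.
2. In each round, every member within distance $\rho$ explores each arm of $S$ with probability $1/x$, and pulls her incumbent with the remaining probability.
3. The center obtains the number and the total reward of these exploratory pulls, for each arm.

The number of exploratory pulls of $k\in S$ is binomial with mean at least $\rho\min\{\rho,L,N\}/x\ge s(x)$. If it is at least $s(x)/2$, the *index* $U_k(x)$ is their average reward plus $2\epsilon(x)$. Otherwise $U_k(x)=+\infty$.

> **Algorithm 1. Tournament at a center with incumbent $k_0$.**
> 1. Survey $\{k_0\}$ at width $1$. Set $\lambda\gets U_{k_0}(1)$, $W\gets\{k_0\}$, $S\gets\{1,\dots,K\}$.
> 2. For $x=X,X/2,\dots,2$:
>    - Survey $S$ at width $x$, and remove from $S$ all arms with $U_k(x)<\lambda$.
>    - If $|S|\ge x/2$, keep only $x/2$ arms of largest index, and set $\lambda\gets\min_{k\in S}U_k(x)$ and $W\gets S$.
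> 3. Return a uniformly random arm $\hat k\in W$.

We call $\lambda$ the *bar*. The *load* $q_k$ of arm $k$ is the sum of $1/x$ over the widths $x\ge2$ at which it is surveyed. A tournament lasts $3\sum_x\lceil L/g(x)\rceil=O(L)$ rounds.

**Second phase.** Time is divided into epochs of $4D$ rounds, each containing $B=4ND$ pulls. During an epoch, the agents compute the counts and reward sums of the previous one. They choose a center by flooding the smallest of fresh random tags, apply Lemma 3.1 with $\rho=D$, and flood the result. Thus, at the start of epoch $r$, everyone knows the number $n_k$ and the mean $\hat\mu_k$ of the rewards of arm $k$ in epochs $1,\dots,r-2$. The index of arm $k$ is
$$U_{r,k}=\hat\mu_k+\sigma\sqrt{2\ell_r/n_k},\qquad \ell_r=\ln\big(Br\ln^2(r+2)\big),$$
or $+\infty$ if $n_k=0$. Each arm also has a *quota*, which caps the probability of pulling it.

> **Algorithm 2. DHUCB.**
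> 1. Each agent draws a uniformly random incumbent.
> 2. If $L_0\ge D\log_2K$, skip the first phase. Flood the smallest random tag for $D$ rounds, together with its owner's incumbent $k_0$. Set $q_k=1/K$ for all $k$.
> 3. Otherwise, let $M\ge1$ be least with $L_M\ge D\log_2K$. For $m=0,\dots,M$:
>    - Form teams at scale $L_m$, and run Algorithm 1 in each.
>    - If $m<M$, each center floods $\hat k$ in her team for $12L_m$ rounds, and its members adopt it as their incumbent.
>    - If $m=M$, the unique center floods the incumbent $k_0$ with which she began the stage, and the loads $q_k$.
> 4. Reset $q_{k_0}\gets1$, and take the $q_k$ as initial quotas. For epochs $r=1,2,\dots$:
>    - Go through the arms in decreasing order of $U_{r,k}$, breaking ties by a common rule. Give arm $k$ a probability $\pi_{r,k}$ equal to the smaller of its quota and the probability still unassigned.
>    - Every agent draws her arms independently from $\pi_r$ throughout the epoch.
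>    - Increase the quota of each arm $k$ by $\pi_{r,k}$.

Our main result is proved in Appendix A.1.

**Theorem 3.3 (Regret of DHUCB).** *On every connected graph, and for every agent $i$, DHUCB satisfies:*

1. *For every $T\ge1$,*
$$R_i(T)\lesssim\frac1N\sum_{k:\Delta_k>0}\Big(\frac{\sigma^2\ln(NT)}{\Delta_k}+\Delta_k\ln N\Big)+\min\Big\{\sqrt K(\sigma+\bar\Delta),\ D\bar\Delta\ln K\Big\}.$$
2. *In particular, for rewards in $[0,1]$ and $\sigma=1/2$,*
$$R_i(T)\lesssim\frac1N\sum_{k:\Delta_k>0}\frac{\ln(NT)}{\Delta_k}+\min\{\sqrt K,\ D\ln K\}.$$
3. *Asymptotically,*
$$\limsup_{T\to\infty}\frac{R_i(T)}{\ln T}\le\frac1N\sum_{k:\Delta_k>0}\frac{2\sigma^2}{\Delta_k}.$$

**Remark 3.4 (Lower bound).** For Gaussian rewards, every consistent centralized policy has $\liminf R(T)/\ln T\ge\sum_{k:\Delta_k>0}2\sigma^2/\Delta_k$ [19], so part 3 is optimal. Proposition A.5 extends the $\Omega(\sqrt K)$ bound of [2] to all noise levels and gap sizes. It shows that the term $\sqrt K(\sigma+\bar\Delta)$ is unavoidable on a cycle, even on average over the agents and with unlimited messages. We do not claim that the factor $\ln N$ multiplying $\Delta_k$ is necessary. That term is absorbed by the one preceding it whenever $\Delta_k\lesssim\sigma$.

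**Remark 3.5 (Comparison with previous work).** The main theorem of [1] gives
$$R(T)\lesssim\sum_{k:\Delta_k>0}\frac{\sigma^2\ln(NT)}{\Delta_k}+NC\sum_k\Delta_k,\qquad C=\Big\lceil\frac{\ln(44N)}{\sqrt{2\ln(1/|\lambda_2|)}}\Big\rceil.$$
Their mixing lemma provides a polynomial of degree $C$ in the gossip matrix with all entries positive, so $\operatorname{diam}(G)\le C$. With the same inputs we may therefore take $D=\min\{C,N\}$. Theorem 3.3 then replaces $NC\sum_k\Delta_k$ by
$$\ln N\sum_k\Delta_k+\min\Big\{N\sqrt K(\sigma+\bar\Delta),\ \frac{\ln K}K\,NC\sum_k\Delta_k\Big\}.$$
It also lowers the asymptotic coefficient of $\sigma^2\ln T/\Delta_k$ from about $35$ to $2$.

For rewards in $[0,1]$ and $N,K\le\operatorname{poly}(T)$, the additive terms per agent are as follows.

| Algorithm | Additive term | Holds for |
|---|---|---|
| DDUCB [1] | $KC$ | the average agent |
| Coop-SE [2] | $K^2+K\sqrt{\ln T}$ | every agent |
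| Randomized Coop-SE [2] | $K\ln T$ | every agent |
| Sus-Act [2] | $D\ln K+K$ | every agent |
| DHUCB | $\min\{\sqrt K,\ D\ln K\}$ | every agent |

The algorithms of [2] have advantages of their own: Coop-SE needs only local information about the graph, and its variants use shorter messages or fewer communication rounds.

**Remark 3.6 (Variants of DHUCB).** For rewards in $[0,1]$, running the first phase forever gives the minimax rate $\sqrt{KT/N}+\sqrt K$ (Theorem A.4). If the horizon is also known, an algorithm with no tags, teams or centers has additive term $\sqrt{K\ln(NT)}$ (Theorem B.2). This already improves on both graph-independent bounds of [2].

## References

[1] D. Martínez-Rubio, V. Kanade, P. Rebeschini. Decentralized cooperative stochastic bandits. *NeurIPS*, 2019. arXiv:1810.04468.

[2] I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*, 2025. arXiv:2411.06501.

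[3] P. Landgren, V. Srivastava, N. E. Leonard. On distributed cooperative decision-making in multiarmed bandits. *ECC*, 2016.

[4] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

[5] A. Lalitha, A. Goldsmith. Bayesian algorithms for decentralized stochastic bandits. arXiv:2010.10569.

[6] J. Zhu, E. Mulle, C. S. Smith, A. Koppel, J. Liu. Decentralized upper confidence bound algorithms for homogeneous multi-agent multi-armed bandits. arXiv:2111.10933.

[7] Y. Bar-On, Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.

[8] H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.

[9] R. Gallager, P. Humblet, P. Spira. A distributed algorithm for minimum-weight spanning trees. *ACM TOPLAS*, 1983.

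[10] S. Kutten, D. Peleg. Fast distributed construction of small $k$-dominating sets and applications. *J. Algorithms*, 1998.

[11] S. Sundaram, C. Hadjicostis. Distributed function calculation and consensus using linear iterative strategies. *IEEE JSAC*, 2008.

[12] R. Berthier, F. Bach, P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.*, 2020.

[13] A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. *SIAM J. Control Optim.*, 2017.

[14] R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.

[15] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[16] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

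[17] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[18] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[19] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

## A Proofs

### A.1 Proof of Theorem 3.3

The proof rests on three lemmas, which treat one tournament, the sum over stages, and the second phase. They are proved in Appendix A.2. For a given stage and an arm with $\Delta_k>0$, put $\tilde\Delta_k=\min\{\Delta_k,2\sigma\}$ and
$$\phi_k=\frac1k\min\Big\{1,\Big(\frac{\epsilon(k)}{\tilde\Delta_k}\Big)^{3/2}\Big\},\qquad \psi_k=3^{-k}e^{-\alpha^2}\min\Big\{1,\Big(\frac{\epsilon(K)}{\Delta_k}\Big)^{3/2}\Big\}.$$
Let $\Psi=\sum_{k:\Delta_k>0}\Delta_k(\phi_k+\psi_k)$ and $\Phi=\min\{\Psi,\bar\Delta\}$. A subscript $m$ refers to stage $m$.

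**Lemma A.1.** *Fix a team, the incumbent $k_0$ of its center, and any value $\alpha\ge1$. Then:*

*(a) $\mathbb E\Delta_{\hat k}\lesssim\Phi$.*

*(b) The exploratory pulls of any member have expected regret $\lesssim L(\Delta_{k_0}+\Phi)$.*

*(c) $\mathbb E\big[\sum_kq_k\Delta_k+\Delta_{k_0}\ln(2/q_1)\big]\lesssim(\Delta_{k_0}+\Phi)\ln K$.*

**Lemma A.2.** *If the first phase is not skipped, then*
$$\sum_{m=0}^ML_m\Psi_m\lesssim\sqrt K(\sigma+\bar\Delta)+\frac{\ln N}N\sum_{k:\Delta_k>0}\Big(\frac{\sigma^2}{\Delta_k}+\Delta_k\Big).$$
*In all cases, the sum of $L_m\Psi_m$ over all $m$ with $L_m\le N$ is $\lesssim\sqrt K(\sigma+\bar\Delta)$.*

**Lemma A.3.** *Fix $k_0$ and initial quotas $q_k\in(0,1]$ with $q_{k_0}=1$. The regret of any agent in the first $T$ rounds of the second phase is*
$$\lesssim\frac1N\sum_{k:\Delta_k>0}\Big(\frac{\sigma^2\ln(NT)}{\Delta_k}+\Delta_k\Big)+D\Big(\sum_kq_k\Delta_k+\Delta_{k_0}\ln\frac2{q_1}\Big).$$
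*It also satisfies the bound in part 3 of Theorem 3.3.*

*Proof of Theorem 3.3.* Suppose the first phase is skipped. Then $k_0$ is uniform, so the initial flooding and the last term of Lemma A.3 cost $O(D\bar\Delta\ln K)$ in expectation. In this case $D\ln K\le L_0$, and
$$L_0\bar\Delta\lesssim\sqrt K\bar\Delta+\frac1N\sum_k\Delta_k.\tag{1}$$
Part 1 follows.

Otherwise, let $b_m$ be the maximum over agents of the expected gap of the incumbent at the start of stage $m$. Thus $b_0=\bar\Delta$. Teams are formed independently of the incumbents, so Lemmas 3.2 and A.1(a) give $b_{m+1}\le b_m/4+O(\Phi_m)$. Hence $L_{m+1}b_{m+1}\le L_mb_m/2+O(L_m\Phi_m)$, and
$$\sum_{m=0}^ML_m(b_m+\Phi_m)\lesssim L_0\bar\Delta+\sum_{m=0}^ML_m\Phi_m.\tag{2}$$

Given the teams, the incumbents of agent $i$ and of her center both have expected gap at most $b_m$. By Lemma A.1(b), stage $m$ costs her $O(L_m(b_m+\Phi_m))$. By Lemma A.1(c) and $D\ln K\le L_M$, the last term of Lemma A.3 has expectation $O(L_M(b_M+\Phi_M))$; resetting $q_{k_0}$ adds at most $D\Delta_{k_0}$ to that term.

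So $R_i(T)$ is at most a constant times the first term of Lemma A.3 plus the right side of (2). The latter is $O(D\bar\Delta\ln K)$, because $\Phi_m\le\bar\Delta$ and $L_M<2D\log_2K$. It is also bounded by (1) and Lemma A.2. This proves part 1, and part 2 follows from $\Delta_k\le1$.

For part 3, the first phase has a length independent of $T$, and $(k_0,q)$ takes finitely many values. The claim therefore follows from Lemma A.3. $\square$

### A.2 Other proofs

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$. Let $\bar Y_n$ be the mean of the first $n$ terms of an independent sequence of rewards of arm $k$. Applying the inequality to $\exp\big(vn(\bar Y_n-\mu_k)/\sigma^2-nv^2/(2\sigma^2)\big)$ gives, for $v,n_0>0$,
$$\mathbb P(\exists n\ge n_0:\bar Y_n-\mu_k\ge v)\le e^{-n_0v^2/(2\sigma^2)}.\tag{3}$$
The same holds for lower deviations.

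*Proof of Lemma 3.1.* On the team, let $Q_{uv}=1/N$ for adjacent members, and choose the diagonal so that rows sum to $1$. Then $Q$ is symmetric and nonnegative, with positive diagonal. Let $e_c$ be the indicator of the center $c$. The first gossip computes $w=Q^\rho e_c$, and $w_v>0$ exactly when $v$ is within distance $\rho$ of $c$. These members set $y_v=z_v/w_v$, and the others set $y_v=0$. The second gossip gives the center $(Q^\rho y)_c=\sum_vw_vy_v=\sum_vz_v$. $\square$

*Proof of Lemma 3.2.* Each agent draws a uniform tag in $[0,1]$, and a team is labeled by the tag of its center. If $4L\ge D$, flood the smallest tag for $D$ rounds. Assume now that $4L<D\le N$, and write $L=2^J$.

Start with singleton teams. In a *growth round*, every agent who has no team but has a neighbor in one joins such a team. Step $j=1,\dots,J$ is as follows.

1. Run $2^j$ growth rounds. Each team counts its members by Lemma 3.1. It is *small* if it has fewer than $2^j$, and *large* otherwise.
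2. Each small team flips a fair coin. Each tails team adjacent to a heads team merges into the one with the smallest tag.
3. Large teams, and heads teams that absorbed another team, are kept. The rest dissolve.

After step $j$, every team has size at least $2^j$ and radius at most $2^{j+1}$. Indeed, by induction, growth raises the radius to at most $2^j+2^j$. A merged team contains at least two teams of size at least $2^{j-1}$, and each member is connected to the center within the union of two small teams. Coins and tags are passed by flooding within teams, so step $j$ takes $O(2^j)$ rounds. We finish with $10L$ growth rounds, which gives radius at most $12L$.

It remains to bound the probability that agent $i$ has a team. After the growth rounds of step $j$, every neighbor of a small team is in a team. Otherwise, some member would have joined in the last round, through a member who joined in the round before, and so on. The team would then be large.

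Let $v$ be in a team at the start of step $j$, and put $h=J-j+4$, so that $h2^j\le4L<N$. After the growth rounds, start from the team of $v$ and add adjacent teams one at a time. Fewer than $h$ small teams cannot cover the graph, so we can continue until we meet a large team or have collected $h$ small ones. In the second case, unless all $h$ coins agree, some tails team is adjacent to a heads team and ends up in a kept team. Thus, with conditional probability at least $1-2^{1-h}$, some agent within distance $h2^j$ of $v$ is in a team after step $j$.

Apply this successively, starting from $i$. The failure probabilities sum to at most $1/4$. The distances sum to at most $L\sum_{t\ge0}(t+4)2^{-t}=10L$, so on success the final growth reaches $i$. $\square$

*Proof of Lemma A.1.* Sums over $x$ and $y$ range over widths. Since $\epsilon(x)$ is proportional to $x^{3/8}$ below $K$ and to $x^{5/8}$ above $K$,
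$$(y/x)^{3/8}\le\epsilon(y)/\epsilon(x)\le(y/x)^{5/8}\qquad\text{for all real }0<x\le y.\tag{4}$$
Also $\epsilon(K)\le2\alpha\sigma\le\epsilon(X)$, because $V\ge4K$, $\epsilon(x)=4\alpha\sigma g(x)/\sqrt{s(x)}$ and $s(X)<2^{9/8}$. Let $f(v)=1/\epsilon^{-1}(v)$, where $\epsilon^{-1}$ is the inverse function. By (4), $f(v/4)\lesssim f(v)$, and $f(v)\le k^{-1}(\epsilon(k)/v)^{8/5}$ for $v\ge\epsilon(k)$. Hence
$$\min\{1/k,\ f(\tilde\Delta_k/4)\}\lesssim\phi_k.\tag{5}$$

*Step 1: concentration.* For each arm $k$ and width $x$, draw in advance an independent sequence of rewards, to be read by the exploratory pulls of that survey. Let $\xi_k(x)=\sup_{n\ge s(x)/2}|\bar Y_n-\mu_k|$ for this sequence. These variables are independent, and by (3),
$$\mathbb P(\xi_k(x)\ge v)\le2e^{-s(x)v^2/(4\sigma^2)}=2e^{-4\alpha^2g(x)^2v^2/\epsilon(x)^2}.\tag{6}$$

Let $H_k(x,v)$ be the event that $k$ is surveyed at width $x$ and $U_k(x)\ge\mu_k+v$. For $0<v\le2\alpha\sigma$ we claim that $\mathbb P(H_k(x,v))\lesssim(\epsilon(x)/v)^4$. We may assume $v\ge4\epsilon(x)$. The event then requires either $\xi_k(x)\ge v/2$, which is covered by (6), or fewer than $s(x)/2$ pulls. By Chernoff's bound, the latter has probability at most $e^{-s(x)/8}\lesssim s(x)^{-2}\le(\epsilon(x)/(\alpha\sigma))^4$. This proves the claim.

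Use the claim and (4) for $x<\epsilon^{-1}(v)$, and the trivial bound $1$ for larger $x$. Summing the two geometric series gives
$$\frac1X+\sum_x\frac{\mathbb P(H_k(x,v))}x\lesssim f(v)\qquad(0<v\le2\alpha\sigma).\tag{7}$$
With the sum restricted to $x\ge2$, this also holds conditionally on $\xi_{k_0}(1)$.

*Step 2: the bar.* Let $\lambda_x$ be the bar after width $x\ge2$ is processed, so that $\lambda_2$ is its final value. The bar never decreases. We claim:

> $(*)$ If at least $x/2$ arms $j$ satisfy $\mu_j+2\epsilon(y)-\xi_j(y)\ge v$ for all widths $y\ge x$, then $\lambda_x\ge v$.

Suppose that $\lambda_x<v$. An arm removed at width $y$ has index at most $\lambda_y$, so none of these arms is removed at any width $y\ge x$. The bar is then updated at width $x$, and the $x/2$ arms kept are exactly these arms. This gives $\lambda_x\ge v$, a contradiction.

Let $p_k=\mathbf 1\{k\in W\}/|W|$ for the final set $W$. An arm is surveyed at width $x/2\ge2$ only if it survives width $x$. If $W$ was last changed at width $x$, it consists of $x/2$ arms of index at least $\lambda_2$. If it was never changed, then $\lambda_2=U_{k_0}(1)$. Therefore, with sums over the widths at which $k$ is surveyed,
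$$q_k\le\frac1X+\sum_{x\ge2}\frac2x\mathbf 1\{U_k(x)\ge\lambda_x\},\qquad p_k\le\sum_{x\ge1}\frac2x\mathbf 1\{U_k(x)\ge\lambda_2\}.\tag{8}$$

*Step 3: arm $k$ has weight $O(1/k)$.* Call arm $j$ *lucky* if $\xi_j(x)\le\epsilon(x)$ for all widths $x\ge2$. On either side of $K$, the $t$-th nearest width, counting from $t=0$, has $g^2\ge2^{t/8}\ge1+t\ln2/8$. By (6), an arm is unlucky with probability at most $4e^{-4}\sum_{t\ge0}2^{-t/2}<1/3$, independently of the other arms.

Let $k\ge2$, and let $x_k$ be the largest power of two not exceeding $k$. By Hoeffding's inequality, at least $k/2$ of the arms $1,\dots,k$ are lucky, except with probability $e^{-k/18}$. When they are, $(*)$ gives $\lambda_x\ge\mu_k+\epsilon(x_k)$ for $2\le x\le x_k$. The terms of (8) with $x\le x_k$ are then controlled by (7) with $v=\epsilon(x_k)$, and the other terms sum to $O(1/k)$. On the exceptional event we use $p_k,q_k\le1$. Thus
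$$\mathbb Ep_k\lesssim1/k,\qquad\mathbb E[q_k\mid\xi_{k_0}(1)]\lesssim1/k.\tag{9}$$

*Step 4: proof of (a).* Arms $k\le K/2$ have $\Delta_k\le2\bar\Delta$, and the others have $\mathbb Ep_k\lesssim1/K$. Hence $\mathbb E\Delta_{\hat k}\lesssim\bar\Delta$.

For the bound by $\Psi$, let $\Gamma=\mu_1-\lambda_2$. If $\Delta_k>2\Gamma$, then $\lambda_2>\mu_k+\Delta_k/2$. So (5) and (7)–(9) give $\mathbb E[p_k\mathbf 1\{\Delta_k>2\Gamma\}]\lesssim\phi_k$ for every suboptimal $k$.

It remains to treat the event $0<\Delta_{\hat k}\le2\Gamma$. Let $j$ be the smaller of $\hat k$ and the first lucky arm, with $j=\hat k$ if no arm is lucky. By $(*)$ with $x=2$, the gap of any lucky arm is at least $\Gamma$. Hence $\Delta_{\hat k}\le2\Delta_j$, and in particular $\Delta_j>0$. Moreover, arms $2,\dots,j-1$ are unlucky, and $\Gamma\ge\Delta_j/2$. By $(*)$ applied to arm 1, the last inequality forces $\xi_1(y)\ge2\epsilon(y)+\Delta_j/2$ for some $y$. By independence and (6), for a fixed $j$ these events together have probability at most
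$$3^{2-j}\sum_y2e^{-16\alpha^2g(y)^2}e^{-\Delta_j^2/\epsilon(y)^2}\lesssim\psi_j.$$
Here we used $e^{-z^2}\le\min\{1,z^{-3/2}\}$, $\epsilon(y)\le g(y)^{10}\epsilon(K)$, and $\sum_yg(y)^{15}e^{-15g(y)^2}\lesssim1$. Multiplying by $2\Delta_j$ and summing over $j$ proves (a).

*Step 5: proof of (b).* Let $\Delta_k>2\Delta_{k_0}$. If $\xi_{k_0}(1)\le\Delta_k/4$, the bar is always at least $\mu_k+\Delta_k/4$. By (5) and (7)–(9), this event contributes $O(\phi_k)$ to $\mathbb Eq_k$. By (6) and (9), its complement contributes $\lesssim k^{-1}\min\{1,(\epsilon(1)/\Delta_k)^{3/2}\}\le\phi_k$. Thus $\mathbb Eq_k\lesssim\phi_k$.

Let $F=\{k:\Delta_k>2\Delta_{k_0}\}$ if $\Phi=\Psi$, and $F=\{k:k>K/2\}$ otherwise. In both cases,
$$\mathbb E\sum_{k\in F}q_k\Delta_k\lesssim\Phi,\qquad\Delta_k\le2(\Delta_{k_0}+\Phi)\ \text{ for }k\notin F.\tag{10}$$
At widths $x\ge2$, a member explores arm $k$ at most $L\,\mathbb Eq_k$ times in expectation. At width $1$ she explores only $k_0$, and she makes $O(L)$ pulls in all. This proves (b).

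*Step 6: proof of (c).* We have $\sum_kq_k\le\sum_x\min\{1,K/x\}\lesssim\ln K$, so (10) bounds the first term of (c).

For the second, let $x\ge2$ be the last width at which arm 1 is surveyed, so that $q_1\ge1/x$. If $x>4K$, the bar has not yet been updated, and arm 1 is removed because $U_1(x)<U_{k_0}(1)$. By (4), $\epsilon(x)\ge2\epsilon(1)$, so this requires $\xi_1(x)+\xi_{k_0}(1)>\epsilon(x)$. For fixed $x$, by (6) and $s(1)\ge s(x)$, this has probability at most $4e^{-g(x)^2}$. Therefore
$$\mathbb E\ln(2/q_1)\le\ln(8K)+\sum_{x>4K}4e^{-g(x)^2}\ln(2x)\lesssim\ln K.\qquad\square$$

*Proof of Lemma A.2.* Put $u_m=\max\{1,L_m/N\}$ and $t_k=(K/k)^{1/8}\ge1$. Then $\epsilon_m(k)=4\sigma t_k\sqrt k\,u_m^{2/3}/L_m$. We use the dyadic bound $\sum_m\min\{L_m,a^{3/2}L_m^{-1/2}\}\lesssim a$, valid for all $a>0$.

Since $ue^{-u^{1/3}}$ is bounded, taking $a=4\sigma\sqrt K/\Delta_k$ gives $\sum_mL_m\Delta_k\psi_{m,k}\lesssim3^{-k}\sigma\sqrt K$. These terms sum to $O(\sigma\sqrt K)$.

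Taking $a=4\sigma t_k\sqrt k/\tilde\Delta_k$ gives
$$\sum_{m:L_m\le N}L_m\Delta_k\phi_{m,k}\lesssim\frac{t_k}{\sqrt k}\cdot\frac{\sigma\Delta_k}{\tilde\Delta_k}\le\frac{t_k^3}{\sqrt k}(\sigma+\Delta_k).$$
The weights $t_k^3/\sqrt k=K^{3/8}k^{-7/8}$ are decreasing and sum to at most $8\sqrt K$, while the gaps are nondecreasing. By Chebyshev's sum inequality, the total over $k$ is $\lesssim\sqrt K(\sigma+\bar\Delta)$. This proves the second claim.

If $L_m>N$, then $L_m\phi_{m,k}\le8\sqrt{u_m/N}\,t_k^{3/2}k^{-1/4}(\sigma/\tilde\Delta_k)^{3/2}$, which is geometric in $m$. By the AM–GM inequality,
$$\sum_{m\le M:L_m>N}L_m\Delta_k\phi_{m,k}\lesssim\frac{\sigma\Delta_k}{\tilde\Delta_k}\sqrt{\frac{t_k^3}{\sqrt k}\cdot\frac{u_M\sigma}{N\tilde\Delta_k}}\le\frac{t_k^3}{\sqrt k}(\sigma+\Delta_k)+\frac{u_M}N\Big(\frac{\sigma^2}{\Delta_k}+\Delta_k\Big).$$
Finally, $u_M\le2\log_2K$. As the first phase is not skipped, $4K/N\le L_0<N\log_2K$, which implies $\ln K\lesssim\ln N$. $\square$

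*Proof of Lemma A.3.* We consider the at most $T$ epochs that begin within $T$ rounds. Let $\ell=\ell_T$. Then $\ell\lesssim\ln(NT)$, and $\ell/\ln T\to1$. In epoch $r$, an agent pulls arm $k$ on average $B\pi_{r,k}/N$ times. We need three facts.

*(i) Low indices are rare.* For any arm $j$ and $v>0$, a union bound over its number of pulls gives
$$B\sum_r\mathbb P(U_{r,j}<\mu_j-v)\le B\sum_re^{-\ell_r}\sum_{n\ge1}e^{-nv^2/(2\sigma^2)}\lesssim\sigma^2/v^2.$$

*(ii) High indices do not last.* Fix $k$ and $v>0$, and let $\bar Y_n$ be the mean of the first $n$ rewards of arm $k$ in this phase. Let $\nu$ be the largest $n$ with $\bar Y_n+\sigma\sqrt{2\ell/n}\ge\mu_k+v$, or $0$ if there is none. For $\eta\in(0,1)$, such an $n$ satisfies either $\sigma\sqrt{2\ell/n}\ge(1-\eta)v$ or $\bar Y_n-\mu_k\ge\eta v$. By (3),
$$\mathbb E\nu\le\frac{2\sigma^2}{v^2}\Big(\frac\ell{(1-\eta)^2}+\frac1{\eta^2}\Big).\tag{11}$$
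If $U_{r,k}\ge\mu_k+v$, then arm $k$ was pulled at most $\nu$ times through epoch $r-2$, and hence at most $\nu+2B$ times through epoch $r$.

For the finite-time bound we need to avoid the term $2B$. Let $A_r=B\sum_{r'\le r}\pi_{r',k}$, and let $n(r)$ be the number of pulls of $k$ through epoch $r$. Since $\mathbb Ee^{-\mathrm{Bin}(B,\pi)}\le e^{-B\pi/2}$, the process $e^{A_r/2-n(r)}$ is a supermartingale. By Ville's inequality, $Z=\sup_{r\ge0}(A_r/2-n(r))$ has $\mathbb EZ\le1$. The quota after epoch $r$ is $q_k+A_r/B$, and it at most doubles in each epoch. With $A_{-1}=A_0=0$, the inequality $U_{r,k}\ge\mu_k+v$ therefore implies
$$A_r\le4(Bq_k+A_{r-2})\le4Bq_k+8(\nu+Z).\tag{12}$$

*(iii) Few epochs use an arm of lower index than arm 1.* In such an epoch, arm 1 receives its whole quota, which is less than $1$ and then doubles. There are at most $\log_2(2/q_1)$ such epochs.

Now split the pairs $(r,k)$ with $\pi_{r,k}>0$ and $\Delta_k>0$ into three classes.

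- If $U_{r,j}<\mu_j-\Delta_k/4$ for $j=1$ or $j=k_0$, then by (i) the regret from arm $k$ is $O(\sigma^2/(N\Delta_k))$.
- If $U_{r,k}\ge\mu_k+\Delta_k/4$, then by (11) and (12) it is $\lesssim Dq_k\Delta_k+(\sigma^2\ln(NT)/\Delta_k+\Delta_k)/N$.
- Otherwise $U_{r,k}<U_{r,1}$, so (iii) applies. The quota of $k_0$ is at least $1$, so $U_{r,k}\ge U_{r,k_0}\ge\mu_{k_0}-\Delta_k/4$. Together with $U_{r,k}<\mu_k+\Delta_k/4$, this gives $\Delta_k<2\Delta_{k_0}$. All such pairs together cost at most $8D\Delta_{k_0}\log_2(2/q_1)$.

This proves the finite-time bound.

For the asymptotic bound, arm $k$ is pulled in epoch $r$ only if $U_{r,k}<U_{r,1}$, or $U_{r,1}<\mu_1-\eta\Delta_k$, or $U_{r,k}\ge\mu_k+(1-\eta)\Delta_k$. By (iii) and (i), the first two cases account for an expected number of pulls that is bounded independently of $T$. By (ii), the third accounts for at most $2\sigma^2\ell/((1-\eta)^4\Delta_k^2)$, plus a term independent of $T$. Each agent makes a $1/N$ share of the expected pulls. Divide by $\ln T$, and let $T\to\infty$ and then $\eta\to0$. $\square$

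**Theorem A.4 (Instance-independent regret).** *Let rewards lie in $[0,1]$ and $\sigma=1/2$. Run the stages $m=0,1,\dots$ of the first phase forever, with $\alpha=1$. Then, for every connected graph, every agent and every $T$,*
$$R_i(T)\lesssim\sqrt{KT/N}+\sqrt K.$$

*Proof.* If $T<K/N$, then $R_i(T)\le T\le\sqrt{KT/N}$. Assume $T\ge K/N$, so that $L_0\lesssim\sqrt K+\sqrt{KT/N}$. As in (2), $R_i(T)\lesssim L_0+\sum_{m\ge1}L_m\Psi_m$, where the sum is over stages begun by round $T$. These have $L_m\le2T$.

Stages with $L_m\le N$ contribute $O(\sqrt K)$ by Lemma A.2. For the others, $\tilde\Delta_k=\Delta_k$ and $\epsilon(k)=\epsilon(K)(k/K)^{3/8}$ give
$$\Psi\le\sum_k\big(\epsilon(k)/k+3^{-k}\epsilon(K)\big)\lesssim\epsilon(K).$$
So $L_m\Psi_m\lesssim\sqrt{KL_m/N}$, and these terms sum to $O(\sqrt{KT/N})$. $\square$

**Proposition A.5 (Lower bound).** *Let $G$ be a cycle, let $\Delta>0$, and let $T\ge t^*=\frac{\sqrt K}2\max\{1,\sigma/\Delta\}$. For every algorithm, there is a Gaussian instance of variance $\sigma^2$, with one arm of mean $\Delta$ and all others of mean $0$, on which $R(T)\ge N\sqrt K(\sigma+\Delta)/32$.*

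*Proof.* The choice $I_{t,i}$ depends only on the algorithm's randomness and on the pulls made in round $t-a$ within distance $a$ of $i$, for $1\le a<t$. There are at most $t^2$ such pulls, and the arm chosen at each depends on no rewards outside this set.

Let $\mathbb P_0$ be the law of these pulls and of the randomness when all means are $0$. Let $\mathbb P_k$ be their law when arm $k$ has mean $\Delta$. Let $n_k$ be the expected number of these pulls on arm $k$ under $\mathbb P_0$. By coupling and by Pinsker's inequality,
$$\|\mathbb P_k-\mathbb P_0\|_{\rm TV}\le\min\{n_k,\ \Delta\sqrt{n_k}/(2\sigma)\}.$$
Since $\sum_kn_k\le t^2$, the average over $k$ is at most $\min\{t^2/K,\ t\Delta/(2\sigma\sqrt K)\}$. This is at most $1/4$ for $t\le t^*$, and the distance is zero for $t=1$. Hence $\frac1K\sum_k\mathbb P_k(I_{t,i}=k)\le3/4$ in at least $t^*/2$ rounds. Averaged over $k$, each agent has regret at least $\Delta t^*/8$. Summing over agents proves the claim. $\square$

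With constant rewards $0$ and $1$, the coupling bound alone gives $R(T)\ge N\sqrt K/16$ for $T\ge\sqrt K/2$. In addition, any learner making $n\ge K$ pulls has regret $\Omega(\sqrt{Kn})$ on some Bernoulli instance [20], and one learner with $NT$ pulls can simulate the network. So Theorem A.4 is tight on the cycle for all $T\ge\max\{\sqrt K,K/N\}$.

## B A Variant without Centers

Here all agents play the same role throughout. The key fact is that accelerated gossip can reduce variance by a factor of order $n$ in $O(n)$ rounds on any connected graph, whether or not it has mixed.

**Lemma B.1.** *For each integer $1\le n\le N$, agents who know their own degrees can multiply a vector, in $4n$ rounds, by a matrix $\Theta$ such that $\Theta\mathbf 1=\mathbf 1$, $\sum_j\Theta_{ij}^2\lesssim1/n$ and $|\Theta_{ij}|\lesssim1/n$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Let $d_j$ be the degree of $j$. Put $A_{jj}=1/2$, $A_{vj}=1/(2d_j)$ for $v\sim j$, and $A_{vj}=0$ otherwise. Let $\Lambda=\operatorname{diag}(A\mathbf 1)$ and $P=A^\top\Lambda^{-1}A$. This matrix is symmetric and stochastic, and can be applied in two rounds.

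For a vector $y$, put $z=\Lambda^{-1}Ay$. Expanding the square shows that
$$\mathcal E:=y^\top(I-P)y=\|y\|^2-z^\top\Lambda z=\sum_{v,j}A_{vj}(y_j-z_v)^2.$$
Consequently,
$$\|z\|^2\le2\|y\|^2,\qquad(y_i-z_i)^2\le2\mathcal E,\qquad\sum_j\frac1{d_j}\sum_{v\sim j}(z_j-z_v)^2\le4\mathcal E.$$
By Cauchy–Schwarz, the squared difference of $z$ between the ends of a simple path is at most $4\mathcal E$ times the sum of the degrees along it, omitting the last node.

Fix $i$, and let $r$ be least such that the ball $\mathcal B_r$ around $i$ has at least $n$ agents. Any agent is adjacent to at most three nodes of a shortest path. So the degree sum for a shortest path from $i$ to $v\in\mathcal B_{r-1}$ is at most $3n$. There are two cases.

- Some $v\in\mathcal B_{r-1}$ has $d_v\ge n$. Averaging over its neighbors gives $z_v^2\le2\|z\|^2/n+8\mathcal E$.
- Otherwise, every $v\in\mathcal B_r$ is reached with degree sum at most $4n$, and one of them has $z_v^2\le\|z\|^2/n$.

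In both cases,
$$y_i^2\lesssim\|y\|^2/n+n\,y^\top(I-P)y.\tag{13}$$

Let $F$ be the Fejér polynomial of degree $n-1$, defined by $F(\cos\theta)=\big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\big)^2$. It satisfies $F(1)=1$, and on $[-1,1]$ we have $0\le F\le1$ and $(1-t)F(t)\le2/n^2$. Applying (13) to $y=F(P)w$, for arbitrary $w$, shows that each row of $F(P)$ has squared norm $O(1/n)$. Take $\Theta=F(P)^2$. The row bound follows from $\|F(P)\|\le1$, and the entry bound from Cauchy–Schwarz. $\square$

Let rewards lie in $[0,1]$, and let $T$ be known. In this section, for $m\ge0$, put
$$L_m=2^m,\qquad n_m=\min\{L_m,N\},\qquad\ell=\ln(KNT),\qquad\delta_m(a)=C_0\sqrt{\frac{a\ell}{L_mn_m}},$$
where $C_0\ge1$ is a sufficiently large absolute constant. We use successive elimination with shared eliminations, as in [2]. Each agent $j$ keeps a set $S_j$, initially all arms, and pulls uniformly from it. Stage $m$ has three steps.

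1. Over $L_m$ rounds, agent $j$ adds up her rewards from each arm, and multiplies the sums by $|S_j|/L_m$.
2. The agents apply Lemma B.1 with $n=n_m$ to these vectors, and clip the results to $[0,1]$. Meanwhile, by flooding, agent $i$ learns the intersection $S_i'$ and the largest size $\bar s_i$ of the sets $S_j$ within distance $4n_m$.
3. Agent $i$ keeps the arms of $S_i'$ whose estimate is within $3\delta_m(\bar s_i)$ of the largest estimate in $S_i'$.

**Theorem B.2.** *On every connected graph, this algorithm satisfies, for every agent,*
$$R_i(T)\lesssim\frac1N\sum_{k:\Delta_k>0}\frac{\ln(NT)}{\Delta_k}+\sqrt{K\ln(NT)}.$$

*Proof.* We may assume $T\ge\sqrt K$, so that $\ell\lesssim\ln(NT)$. Given the past, the unclipped estimate of $k\in S_i'$ is unbiased and is a sum of independent terms. By Lemma B.1, both the size of each term and the total variance are $O(\bar s_i/(L_mn_m))$. By Bernstein's inequality and a union bound, all these estimates are within $\delta_m(\bar s_i)$ of their means after clipping, except with probability $1/T$. The exceptional event costs at most $1$, and we work outside it.

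Arm 1 is then never removed. Arms that are kept have gap at most $5\delta_m(\bar s_i)$, and arms of $S_i'$ with gap at most $\delta_m(\bar s_i)$ are kept. Define two nonincreasing sequences by $k_0=K$ and
$$k_{m+1}=\max\{k\le k_m:\Delta_k\le5\delta_m(k_m)\},\qquad a_m=\max\{k:\Delta_k\le\delta_m(k)\}.$$
By induction, $\{1,\dots,a_m\}\subseteq S_i\subseteq\{1,\dots,k_m\}$ during stage $m$. So this stage costs at most a constant times
$$\frac{L_m}{a_m}\sum_{k\le a_m}\Delta_k+L_m\Delta_{k_m}\Big(1-\frac{a_m}{k_m}\Big).\tag{14}$$

For suboptimal $k$, let $h_k=\sqrt{\ell/k}+\ell/(N\Delta_k)$. It suffices to bound the sum of (14) by $O(\sum_kh_k)$. The quantity $L_m\delta_m(a)/a$ equals $C_0\sqrt{\ell/a}$ if $L_m\le N$, and $C_0^2\ell/(N\delta_m(a))$ otherwise. Hence
$$L_m\delta_m(a)/a\lesssim h_k\qquad\text{whenever }k\le a\text{ and }0<\Delta_k\le20\delta_m(a).\tag{15}$$

In the first term of (14), $L_m/a_m$ at least doubles with $m$. The total contribution of arm $k$ is thus at most twice that of the last stage with $a_m\ge k$. In that stage $\Delta_k\le\delta_m(a_m)$, so the contribution is $O(h_k)$ by (15).

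For the second term, call $m$ *steady* if $m=0$ or $k_m\ge k_{m-1}/4$. For steady $m\ge1$,
$$\Delta_{k_m}\le10\delta_{m-1}(k_m)\le20\delta_m(k_m),$$
and $\Delta_{k_0}\le20\delta_0(k_0)$ holds trivially. If $m+8$ is steady, the first inequality and $2^{7/2}>10$ give $k_{m+8}\le a_m$. If it is not, then $k_{m+8}<k_m/4$. In both cases, $1-a_m/k_m\le2(1-k_{m+8}/k_m)$. So a steady stage $m$ contributes at most a constant times
$$(k_m-k_{m+8})\,L_m\delta_m(k_m)/k_m.\tag{16}$$

Suppose the stages $m+1,\dots,m+r$ that follow it are not steady. Then
$$L_{m+r}\Delta_{k_{m+r}}\le5L_{m+r}\delta_{m+r-1}(k_{m+r-1})\lesssim2^{-r/2}L_m\delta_m(k_m).$$
In this case $k_{m+8}<k_m/4$, so the whole run also contributes at most a constant times (16).

By (15), the quantity (16) is $O\big(\sum_{k_{m+8}<k\le k_m}h_k\big)$. Only suboptimal arms occur in these sums, and each occurs in at most eight of them. $\square$
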